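# Kernel Rank and Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zheng showed that the discriminative model induced by the maximal correlation kernel attains the Bayes error. With $n$ classes, this kernel has rank up to $n-1$. We ask how far the rank can be reduced when an excess error $\epsilon$ is tolerated and the kernel is tailored to the task. We construct tasks on which every kernel needs rank $2^{2^{\Omega(\sqrt{\log(1/\epsilon)})}}$, which exceeds every quasi-polynomial in $1/\epsilon$. This requires label imbalance: for balanced labels, rank $O(\epsilon^{-2}\log(1/\epsilon))$ suffices for any number of classes. For arbitrary labels, we prove that ranks $2^{O(1/\epsilon^2)}$ and $O(\epsilon^{-2}\log(1/\epsilon)\log n)$ both suffice. As a consequence, the worst-case rank is $(\log n)^{1+o(1)}$ over a range of slowly vanishing $\epsilon$.

## I. Introduction

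The rank of a kernel is the number of features it uses, and it governs the cost of classification with many classes. Xu and Zheng [1] associated with each kernel a *kernelized discriminative model* (KDM), whose weights are the class means of the features. They proved that the KDM of the maximal correlation kernel is the true posterior. This takes up to $n-1$ features for $n$ classes. A freely trained linear classifier needs only two, since the optimal labels can be placed on a circle. In a KDM, however, the features determine the weights, and one class can be hidden by the others. For fixed features, this is the masking effect in least-squares classification [3, Sec. 4.2].

Dimension bounds are known in several neighboring models. Consistent convex surrogate losses need dimension $n-1$ [4], and smaller dimensions give partial consistency [5]. The closest upper bound is due to Zhang and Scott [6], whose label embeddings achieve excess error $\epsilon$ in dimension $O(\epsilon^{-2}\log n)$. Their label vectors need not be class means, so this bound does not apply to the KDM. In geometry, the barycenters of all $j$-subsets of a large set can be put in convex position exactly when the dimension is at least $2j$ [7]. In retrieval, a logarithmic dependence on the number of items appears under a margin requirement [8] and disappears without one [9].

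In this paper, we bound the rank at which some KDM comes within $\epsilon$ of the Bayes error. The worst-case results are as follows.

| Labels | Necessary rank | Sufficient rank |
|---|---|---|
| Balanced, $n$ unrestricted | $\Omega(1/\epsilon)$ | $O(\epsilon^{-2}\log(1/\epsilon))$ |
| Arbitrary, $n$ unrestricted | $2^{2^{\Omega(\sqrt{\log(1/\epsilon)})}}$ | $2^{O(1/\epsilon^2)}$ |
| Arbitrary, $\epsilon=2^{-\sqrt{\log\log n}}$ | $(\log n)^{1-o(1)}$ | $(\log n)^{1+o(1)}$ |

The lower bounds cover all kernels, with no assumption on margins or precision. We also show that selecting features by their H-score can give excess error close to one when rank two is enough for optimal prediction. To our knowledge, these are the first bounds on this tradeoff.

## II. Preliminaries and Notations

A *task* is a distribution $P_{X,Y}$ on finite alphabets $\mathcal X,\mathcal Y$, with positive marginals and $n\triangleq|\mathcal Y|\ge2$. Its imbalance is $\kappa\triangleq n\max_yP_Y(y)$, and it is *balanced* if $\kappa=1$. Logarithms are to base 2, and $e_i$ denotes a standard basis vector.

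### A. Kernel and Discriminative Model

A kernel has rank at most $d$ if $k(x,x')=\langle f(x),f(x')\rangle$ for some $f\colon\mathcal X\to\mathbb R^d$. Let $\tilde f\triangleq f-\mathbb E[f(X)]$ and $\tilde k(x,x')\triangleq\langle\tilde f(x),\tilde f(x')\rangle$.

**Definition 1 (KDM [1]).** The KDM of $k$ is
$$
P^{(k)}(y|x)\triangleq P_Y(y)\big(1+\mathbb E[\tilde k(X,x)\mid Y=y]\big)=\sum_{x'}P_{X,Y}(x',y)\big(1+\tilde k(x',x)\big).\tag{1}
$$
The prediction $\hat y^{(k)}(x)$ maximizes (1), with ties broken by a fixed order on $\mathcal Y$.

### B. Maximal Correlation Kernel

Every task has a modal decomposition [2]
$$
P_{X,Y}(x,y)=P_X(x)P_Y(y)\Big(1+\sum_{i=1}^K\sigma_if_i^*(x)g_i^*(y)\Big),
$$
where $K\le n-1$, $\sigma_1\ge\dots\ge\sigma_K>0$, and both families of functions are centered and orthonormal. Let $k_d^*(x,x')\triangleq\sum_{i\le d}f_i^*(x)f_i^*(x')$. Its features maximize the H-score, the informativeness measure of [1], [2], among $d$-dimensional features. The maximal correlation kernel is $k^*\triangleq k_K^*$.

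### C. Excess Error

With $\hat y_{\mathsf{MAP}}$ denoting a maximum a posteriori (MAP) rule, let
$$
\mathcal E(k)\triangleq\mathbb P\{\hat y^{(k)}(X)\ne Y\}-\mathbb P\{\hat y_{\mathsf{MAP}}(X)\ne Y\}.
$$
Then $\mathcal E(k^*)=0$ by [1, Property 2].

**Definition 2 (Worst-Case Rank).** $D(n,\epsilon)$ is the least $d$ such that every task with at most $n$ classes has a kernel of rank at most $d$ with $\mathcal E(k)\le\epsilon$. We write $D(\epsilon)\triangleq\sup_nD(n,\epsilon)$, and $D_{\mathrm{bal}}(\epsilon)$ for the same supremum over balanced tasks.

## III. Lower Bounds on Kernel Rank

We first examine truncations of $k^*$, and then turn to arbitrary kernels.

### A. H-score and Truncation

The natural candidate of rank $d$ is $k_d^*$. The following example, given in Appendix A, shows that it can fail almost completely.

**Proposition 1.** *For all integers $d\ge1$ and $m\ge2$, there is a balanced task with $\mathcal E(k_d^*)\ge1-2/m$ on which a kernel of rank two has zero excess error.*

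A lower bound for truncations therefore says little about other kernels.

### B. Balanced Labels

Our first bound for all kernels is proved in Appendix B.

**Theorem 1.** *Let $r$ be a power of two and $0<\beta<1$. There is a balanced task with $4r$ classes and $K=r$ on which every kernel of rank $d$ satisfies*
$$
\mathcal E(k)\ge\frac{1-\beta}{8r^2}\Big(2r-1-\frac{2d}{\beta^2}\Big).
$$

For $\beta$ close to one, the bound is positive whenever $d<r$. On this task, $k^*$ thus has the least rank among kernels with zero excess error. For $\beta=1/2$, $r\ge2$ and $d\le r/8$, the bound is at least $1/(32r)$, so $D_{\mathrm{bal}}(\epsilon)=\Omega(1/\epsilon)$.

### C. General Labels

Unequal class probabilities can force a far larger rank.

**Theorem 2.** *Let $t\ge2^{10}$ be an integer, $m\triangleq\lceil\log t\rceil$, and $\epsilon\triangleq2^{-8m^2}$. There is a task with $\log n\le2^{t+1}$ on which every kernel of rank at most $\epsilon2^t$ has $\mathcal E(k)>\epsilon$.*

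Let $\Omega\triangleq\{0,1\}^t$ and $\delta\triangleq tm/(2^{3m}-1)$. These parameters satisfy $t\ge8m^2$ and $4\delta(t+1)\le1/8$.

The proof has two ingredients. The first approximates each point indicator on $\Omega$ using a small set of functions. It is derived in Appendix C from the classical local decoding of low-degree polynomials along lines [10].

**Proposition 2.** *There are an indexed family $\mathcal S$ of at most $2^{2t+2}$ functions $\Omega\to[0,1]$, a subfamily $\mathcal T$, and a number $L$ with $|\mathcal T|\le L\le2^{7m^2}$, such that:*

1. *$\sum_{s\in\mathcal S}s(\omega)=L$ for all $\omega$.*
2. *For each $s\in\mathcal S$, the function $1-s$ is a sum of at most $t+1$ members of $\mathcal S$.*
3. *For each $\omega$, we have $\mathbb 1_{\{\omega\}}=\phi_\omega-\delta\psi_\omega$ with $\phi_\omega\in\operatorname{conv}\mathcal T$ and $\psi_\omega\in\operatorname{conv}\mathcal S$.*

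A *pattern* is a subset $\mathcal A\subset\Omega$ of size $2^{t-1}$. Given vectors $(\mu_\omega)_{\omega\in\mathcal A}$, write $\mu(s)\triangleq\sum_{\omega\in\mathcal A}s(\omega)\mu_\omega$. The second ingredient says that, for most patterns, these sums can be bounded only if most individual vectors are much smaller. Appendix D proves it by an encoding argument, in the spirit of [11] and of the nonexistence of universal finite-dimensional normed spaces [12].

**Proposition 3.** *Fix a seminorm $\|\cdot\|_*$ on $\mathbb R^r$, where $r\le2\epsilon2^t$. At least $7/8$ of the patterns $\mathcal A$ have the following property. Whenever $M>0$ and $\|\mu(s)\|_*\le M$ for all $s\in\mathcal S$, at most a fraction $1/(4t)$ of the $\omega\in\mathcal A$ have $\|\mu_\omega\|_*>4\delta M$.*

*Proof of Theorem 2.* For each pattern $\mathcal A$, take a complete tree of height $t$ in which the children of every internal node are indexed by $\mathcal A$. Let $X$ be uniform on the leaves of this forest. We specify each label $y$ by a function $\rho_y$ on the leaves.

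- Each leaf $x$ gives a label with $\rho_y=2\cdot\mathbb 1_{\{x\}}$.
- Each tree gives a label whose $\rho_y$ is the indicator of its leaves.
- Each internal node $v$ and each $s\in\mathcal S$ give a label. Its function equals $s(\omega)$ on the leaves of the subtree at child $\omega$ of $v$, and vanishes outside the subtree at $v$.

Labels with $\rho_y\equiv0$ are omitted. At every leaf, $\sum_y\rho_y(x)=N\triangleq3+tL$, and we set $P_{Y|X}(y|x)\triangleq\rho_y(x)/N$. The MAP label of a leaf is its own label, with a posterior gap of at least $1/N$. Since $|\mathcal X|\le2^{2^t+t^2}$ and $n\le|\mathcal X|(2+|\mathcal S|)$, we have $\log n\le2^{t+1}$.

Consider a kernel of rank $d\le\epsilon2^t$. Put $r\triangleq d+1\le2\epsilon2^t$ and
$$
F(x)\triangleq(1,\tilde f(x))\in\mathbb R^r,\qquad u_y\triangleq\sum_x\rho_y(x)F(x).
$$
By (1), the prediction at $x$ maximizes $\langle u_y,F(x)\rangle$. Let $\mathcal X_0$ be the set of leaves that receive their MAP label. We will show that $P_X(\mathcal X_0)\le1/2$, and may assume $\mathcal X_0\neq\emptyset$.

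For $x\in\mathcal X_0$, the vector $\theta_x\triangleq F(x)/(2\|F(x)\|^2)$ satisfies
$$
\langle\theta_x,u_y\rangle\le1\quad\text{for all }y.\tag{2}
$$
This holds trivially for the omitted labels too. Define the seminorm $\|u\|_*\triangleq\max_{x\in\mathcal X_0}|\langle\theta_x,u\rangle|$, so that
$$
\|F(x)\|_*\ge\tfrac12\quad\text{for }x\in\mathcal X_0.\tag{3}
$$
For a node $v$, let $\mu_v$ be the sum of $F$ over the leaves of its subtree.

We first bound the roots, which we number $1,\dots,J$. Choose $\theta^{(i)}$ among the $\theta_x$ to minimize $\langle\theta^{(i)},\mu_i\rangle$, and let $S_{ij}\triangleq1-\langle\theta^{(i)},\mu_j\rangle$. The matrix $S$ has rank at most $r+1$ and is nonnegative by (2). Its row sums are at most $J$, because $\sum_j\mu_j=(|\mathcal X|,0)$ and each $\theta_x$ has a positive first coordinate. Its eigenvalues thus have modulus at most $J$, and $\operatorname{tr}S\le(r+1)J$. Since $\|\mu_i\|_*\le1+S_{ii}$, at least $7/8$ of the roots satisfy
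$$
\|\mu_i\|_*\le8(r+2).\tag{4}
$$

Next, fix an internal node $v$ with child vectors $(\mu_\omega)_{\omega\in\mathcal A}$. Each $\mu(s)$ is one of the vectors $u_y$, and $\mu(1)=\mu_v$. By (2) and Proposition 2(2),
$$
\langle\theta_x,\mu_v\rangle-(t+1)\le\langle\theta_x,\mu(s)\rangle\le1.
$$
Hence $\|\mu(s)\|_*\le\|\mu_v\|_*+t+1$. If $\mathcal A$ has the property in Proposition 3, then all but a fraction $1/(4t)$ of the children satisfy
$$
\|\mu_\omega\|_*\le4\delta(\|\mu_v\|_*+t+1)\le\tfrac14\|\mu_v\|_*+\tfrac18.\tag{5}
$$

For a uniform leaf $x$, with probability at least $1-\frac18-\frac18-\frac14=\frac12$, the root satisfies (4) and all $t$ steps down to $x$ satisfy (5). In this case,
$$
\|F(x)\|_*\le4^{-t}\cdot8(r+2)+\tfrac16<\tfrac12,
$$
so $x\notin\mathcal X_0$ by (3). Therefore $\mathcal E(k)\ge1/(2N)>2^{-8m^2}$. ∎

## IV. Construction of Low-Rank Kernels

We now show how much compression is always possible. The constructions are in Appendix E.

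**Theorem 3.** *There is an absolute constant $C$ such that, for every task and $0<\epsilon\le1/2$, some kernel has $\mathcal E(k)\le\epsilon$ and rank at most*
$$
\min\Big\{C\min\{\kappa,\log n\}\frac{\log(1/\epsilon)}{\epsilon^2},\ 2^{C/\epsilon^2}\Big\}.
$$

In particular, $D(\epsilon)$ is finite. Combining the three theorems gives the table in Section I.

**Corollary 1.** *As $\epsilon\to0$,*
$$
\Omega(1/\epsilon)\le D_{\mathrm{bal}}(\epsilon)\le O\big(\epsilon^{-2}\log(1/\epsilon)\big),\qquad 2^{2^{\Omega(\sqrt{\log(1/\epsilon)})}}\le D(\epsilon)\le2^{O(1/\epsilon^2)}.
$$
*If $9(\log\log\log n)^2\le\log(1/\epsilon_n)=o(\log\log n)$, then*
$$
D(n,\epsilon_n)=(\log n)^{1+o(1)}.
$$

*Proof.* The upper bounds follow from Theorem 3, and the balanced lower bound from Theorem 1. For $D(\epsilon)$, apply Theorem 2 with $t=2^m$ and $m=\lfloor\sqrt{\log(1/\epsilon)/8}\rfloor$. For $D(n,\epsilon_n)$, apply it with $t=\lfloor\log\log n\rfloor-1$. For large $n$, this choice gives $\epsilon_n\le2^{-8m^2}$ and $2^{t-8m^2}=(\log n)^{1-o(1)}$. ∎

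**Remark 1.** The bounds in $\epsilon$ alone do not match, for either balanced or general labels. Also, Theorem 3 is an existence result. Its kernels can have very small margins and need not be projection kernels in the sense of [1]. The lower bounds apply to projection kernels as well.

## V. Conclusion

The maximal correlation kernel can have the least rank among all kernels that attain the Bayes error. Once an excess error $\epsilon$ is allowed, a rank independent of the number of classes suffices. In the worst case, this rank is polynomial in $1/\epsilon$ for balanced labels and exceeds every quasi-polynomial for general labels. Maximizing the H-score need not find such a kernel.

## Appendix

### A. Proof of Proposition 1

Let $n=(d+1)m$, and let $Y$ be uniform on $\mathbb Z_n$. With probability $1-1/m$, set $X=Y$. Otherwise, draw $X$ uniformly from the residue class of $Y$ modulo $d+1$.

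The centered functions of $x\bmod(d+1)$ have singular value $1$, and all remaining modes have singular value $1-1/m$. The prediction of $k_d^*$ therefore depends only on this residue and has accuracy at most $1/m$. The MAP rule $\hat y(x)=x$ has accuracy at least $1-1/m$.

The centered feature $f(x)=\sqrt2(\cos(2\pi x/n),\sin(2\pi x/n))$ satisfies $\mathbb E[f(X)|Y=y]=(1-1/m)f(y)$. Its KDM is uniquely maximized at $y=x$. ∎

### B. Proof of Theorem 1

Let $h_1,\dots,h_r\in\{\pm1\}^r$ be the rows of a Hadamard matrix. Take the labels to be the vectors $\pm e_i$ and $\pm\beta h_j$, the inputs to be $x=(i,s)\in\{1,\dots,r\}\times\{\pm1\}$, and
$$
P_{X,Y}((i,s),y)\triangleq(1+sy_i)/(8r^2).
$$
Both marginals are uniform, and $K=r$. The MAP label of $(i,s)$ is $se_i$. Any other decision there adds at least $(1-\beta)/(8r^2)$ to the error.

By (1), $P^{(k)}(y|x)=1/(4r)+\langle y,\theta_x\rangle$, where the vectors $\theta_x$ span a space of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it. If $x=(i,s)$ receives its MAP label, then
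$$
\langle se_i,\theta_x\rangle\ge\beta\max_j|\langle h_j,\theta_x\rangle|\ge\beta\|\theta_x\|.
$$
When $\theta_x\ne0$, this forces $\|\Pi e_i\|\ge\beta$. As $\sum_i\|\Pi e_i\|^2\le d$, there are at most $d/\beta^2$ such indices. Inputs with $\theta_x=0$ all receive the same label, which is the MAP label of at most one of them. So at most $2d/\beta^2+1$ of the $2r$ inputs receive their MAP label. ∎

### C. Proof of Proposition 2

Let $\mathbb F$ be the field of size $q=2^{3m}$, and fix distinct $a_1,\dots,a_t\in\{0,1\}^m$. For $\omega\in\Omega$, let $\hat\omega$ be the multilinear polynomial on $\mathbb F^m$ that equals $\omega_j$ at $a_j$ and vanishes on the rest of $\{0,1\}^m$.

A *cylinder* of length $j\in\{1,\dots,t\}$ is the set of strings with a given prefix of length $j$. The family $\mathcal S$ consists of the following functions.

- The indicator $\mathbb 1_C$ of every cylinder $C$.
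- For $p\in\mathbb F^m$ and $b\in\mathbb F$, the functions $g_{p,b}(\omega)\triangleq\mathbb 1\{\hat\omega(p)=b\}$ and $1-g_{p,b}$. The $g_{p,b}$ form $\mathcal T$.
- For each cylinder $C$ of length $j$ whose prefix ends in the bit $b$, each $h\in\mathbb F^m$, and each univariate polynomial $\chi$ of degree at most $m$ with $\chi(0)=1-b$, the function
$$
s_{C,h,\chi}(\omega)\triangleq\frac{\mathbb 1_C(\omega)}m\,\big|\{\lambda\in\mathbb F\setminus\{0\}:\hat\omega(a_j+\lambda h)=\chi(\lambda)\}\big|,
$$
together with $\mathbb 1_C-s_{C,h,\chi}$.

For $\omega\in C$, the two polynomials in $\lambda$ differ at $0$, so they agree at no more than $m$ points. All these functions therefore take values in $[0,1]$.

Item 1 holds with $L=t+q^{m+1}+tq^{2m}\le2^{7m^2}$. There are fewer than $2^{t+1}$ cylinders, so $|\mathcal S|\le2^{t+2}L\le2^{2t+2}$. Item 2 holds because the complement of a cylinder of length $j$ is a disjoint union of $j$ cylinders.

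For item 3, let $\phi_\omega\triangleq\mathbb E_p[g_{p,\hat\omega(p)}]$ with $p$ uniform. Then $\phi_\omega(\omega)=1$. Let $C_j$ be the cylinder of strings that first differ from $\omega$ at position $j$, and let $\chi_{j,h}(\lambda)\triangleq\hat\omega(a_j+\lambda h)$. For $\lambda\ne0$ and uniform $h$, the point $a_j+\lambda h$ is uniform. Hence
$$
\phi_\omega\mathbb 1_{C_j}=\frac m{q-1}\,\mathbb E_h[s_{C_j,h,\chi_{j,h}}].
$$
Summing over $j$ gives $\phi_\omega-\mathbb 1_{\{\omega\}}=\delta\psi_\omega$ with $\psi_\omega\in\operatorname{conv}\mathcal S$. ∎

### D. Proof of Proposition 3

Fix a $\delta$-net of the unit ball of $\|\cdot\|_*$ with at most $(3/\delta)^r\le2^{3mr}$ points. It exists by the volume bound, applied modulo the null space of the seminorm.

Suppose $\mathcal A$ lacks the property. Scale a violating family so that $M=1$, and set $\mu_\omega=0$ for $\omega\notin\mathcal A$. Round each $\mu(g)$, $g\in\mathcal T$, to the net. Let $\hat\mu_\omega$ be the convex combination of the rounded vectors with the coefficients of $\phi_\omega$. By Proposition 2(3),
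$$
\|\hat\mu_\omega-\mu_\omega\|_*\le2\delta\quad\text{for every }\omega\in\Omega.
$$
Thus $\hat{\mathcal A}\triangleq\{\omega:\|\hat\mu_\omega\|_*>2\delta\}$ is a subset of $\mathcal A$ with at least $2^{t-1}/(4t)\ge2^{t-m-3}$ elements.

The rounded vectors determine $\hat{\mathcal A}$, so there are at most $2^{3mrL}$ possibilities for it. A fixed set of size $\ell$ lies in at most a fraction $2^{-\ell}$ of the patterns. Since $3mrL\le6m2^{t-m^2}\le2^{t-m-4}$, the fraction of patterns lacking the property is at most $2^{-2^{t-m-4}}\le1/8$. ∎

### E. Proof of Theorem 3

We use three known results.

**Fact 1 ([15, Cor. 1.5]).** *Finitely many vectors with $\sum_iu_iu_i^{\mathrm T}\preceq I$ and $\|u_i\|^2\le\alpha$ can be split into two sets, on each of which $\sum u_iu_i^{\mathrm T}\preceq(1/\sqrt2+\sqrt\alpha)^2I$.*

The cited statement assumes that the sum equals $I$. The form above follows by adding short vectors.

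**Fact 2 ([16]).** *Given $N\ge2$ vectors of norm at most $20$ and $0<\eta<1$, some linear map into dimension $O(\eta^{-2}\log N)$ preserves their inner products to within $\eta$.*

**Fact 3 (VC bound [17, Sec. 8.3]).** *There is an absolute constant $C_0$ such that, for every $r$-dimensional subspace $\mathcal V\subset\mathbb R^N$ and independent uniform signs $\zeta_i$,*
$$
\mathbb E\max_{\nu\in\mathcal V}\sum_i\zeta_i\operatorname{sgn}(\nu_i)\le C_0\sqrt{rN}.
$$

Here $\operatorname{sgn}(0)=0$. The VC bound applies because the sets $\{i:\nu_i>0\}$ have VC dimension at most $r$.

It suffices to obtain excess error $6\epsilon$ for $\epsilon\le1/4$.

#### 1) Assembling a kernel from blocks

Our features depend only on $Z\triangleq\hat y_{\mathsf{MAP}}(X)$, with range $\mathcal Z\subset\mathcal Y$. Define
$$
Q_{yz}\triangleq P_{Y|Z}(y|z),\qquad\pi_z\triangleq Q_{zz}=\max_yQ_{yz},\qquad w_z\triangleq P_Z(z)\pi_z,
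$$
and call $w(U)\triangleq\sum_{z\in U}w_z$ the *weight* of $U$. Predicting $y$ on $\{Z=z\}$ adds $P_Z(z)(\pi_z-Q_{yz})\le w_z$ to the excess error. Let
$$
\mathcal Z_0\triangleq\{z\in\mathcal Z:P_Y(z)>\epsilon^2\},\qquad U_0\triangleq\{z\in\mathcal Z\setminus\mathcal Z_0:\pi_z\ge\epsilon,\ w_z\ge\epsilon/n\}.
$$
On $U_0$ we have $w_z\le P_Y(z)\le\epsilon^2$.

A *block on $U$* of dimension $r$ is a map $v\colon\mathcal Z\to\mathbb R^r$ that vanishes outside $U$ and has $\sum_zv_z=0$. It *settles* $z$ if every maximizer $y$ of the score $\langle(Qv)_y,v_z\rangle$ satisfies $Q_{yz}\ge\pi_z-3\epsilon$.

**Lemma 1.** *Let $U_0\supset\dots\supset U_J$ with $w(U_J)<\epsilon$. Suppose that for each $j\geq 1$, a block $v^{(j)}$ on $U_{j-1}$ of dimension $r_j$ settles $U_{j-1}\setminus U_j$. Then some kernel of rank at most $\epsilon^{-2}+1+\sum_jr_j$ has excess error at most $6\epsilon$.*

*Proof.* Obtain $Z'=\gamma(Z)$ by merging all values outside $\mathcal Z_0$. For $M_j>0$, take
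$$
k(z,\bar z)\triangleq\frac{\mathbb 1\{\gamma(z)=\gamma(\bar z)\}}{P_{Z'}(\gamma(z))}+\sum_jM_j\frac{\langle v_z^{(j)},v_{\bar z}^{(j)}\rangle}{P_Z(z)P_Z(\bar z)}.
$$
This has the stated rank. The features $v_z^{(j)}/P_Z(z)$ are centered, so its KDM is
$$
P_{Y|Z'}(y|\gamma(z))+\sum_j\frac{M_j}{P_Z(z)}\langle(Qv^{(j)})_y,v_z^{(j)}\rangle.
$$
On $\mathcal Z_0$ this equals $Q_{yz}$. On $U_{j-1}\setminus U_j$, all terms after the $j$th vanish. Choose $M_1,M_2,\dots$ successively so large that, on this set, every maximizer of the KDM maximizes the $j$th term.

The settled values then contribute at most $3\epsilon$ to the excess error. The values with $\pi_z<\epsilon$, those with $w_z<\epsilon/n$, and those in $U_J$ contribute at most $\epsilon$ each. ∎

#### 2) Blocks of logarithmic dimension

**Lemma 2.** *If $U\subset U_0$ and $w(U)\ge\epsilon$, a block on $U$ of dimension $O(\epsilon^{-2}\log n)$ settles a subset of $U$ of weight at least $w(U)/8$.*

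*Proof.* Choose $B_0\subset U$ with $\epsilon/2\le w(B_0)\le3\epsilon/4$. For $z\in U\setminus B_0$, define $a_z\in\mathbb R^{\mathcal Y}$ by
$$
a_z(y)\triangleq Q_{yz}-\mathbb P\{Y=y\mid Z\in B_0\}.
$$
Then $\|a_z\|^2\le2$. Also $a_z(z)\ge\pi_z-2\epsilon$, since $P_Y(z)\le\epsilon^2$ and $P_Z(B_0)\ge\epsilon/2$. Any values $(v_z)_{z\in U\setminus B_0}$ extend to a block with $(Qv)_y=\sum_{z\in U\setminus B_0}a_z(y)v_z$, by distributing $-\sum_zv_z$ over $B_0$ in proportion to $P_Z$.

Write $\Sigma_V\triangleq\sum_{z\in V}a_za_z^{\mathrm T}$. Apply Fact 1 to the vectors $(\Sigma_{U\setminus B_0}+32I)^{-1/2}a_z$ with $\alpha=1/16$. Call the two parts $G$ and $B$, where $G$ is the heavier one, so that $w(G)\ge w(U)/8$. Since $(1/\sqrt2+1/4)^2<12/13$,
$$
\Sigma_G\preceq12\Sigma_B+384I.
$$
Let $\Pi$ project orthogonally onto $\operatorname{span}\{a_z:z\in B\}$, and put $b_z\triangleq(I-\Pi)a_z$. Then $\sum_{z\in G}b_zb_z^{\mathrm T}\preceq384I$. Hence each $\beta_y\triangleq(b_z(y))_{z\in G}$ has norm less than $20$.

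Use Fact 2 with $\eta=\epsilon/5$ to obtain a map $\Gamma$ for the vectors $\beta_y,e_z\in\mathbb R^G$, and a map $\Gamma'$ for the vectors $\Pi e_y,a_z\in\mathbb R^{\mathcal Y}$. By choosing values on $B$, we can add any vector in the range of $\Pi$ to each coordinate of $Qv$. This gives two blocks.

- Set $v_z=\Gamma e_z$ on $G$, and use $B$ to cancel $\sum_{z\in G}(\Pi a_z)(y)v_z$. Then $(Qv)_y=\Gamma\beta_y$, so the score at $z\in G$ is within $\epsilon/5$ of $b_z(y)$.
- Set $v'_z=\lambda\Gamma'a_z$ on $G$, and let $B$ contribute $\lambda^{-1}\Gamma'\Pi e_y$ to $(Qv')_y$. The score at $z\in G$ is within $\epsilon/5+O(\lambda^2)$ of $(\Pi a_z)(y)$.

For small $\lambda>0$, the concatenated block has scores within $\epsilon/2$ of $a_z(y)$. Every maximizer $y$ then satisfies $Q_{yz}\ge a_z(y)\ge a_z(z)-\epsilon\ge\pi_z-3\epsilon$. ∎

Applying Lemma 2 at most $O(\log(1/\epsilon))$ times, followed by Lemma 1, gives rank $O(\epsilon^{-2}\log(1/\epsilon)\log n)$.

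#### 3) Breaking ties with one feature

For the remaining bounds, one feature will make many labels tie for the largest score. A second feature then separates them.

**Lemma 3.** *Let $v,u\in\mathbb R^{\mathcal Z}$, let $G\subset\mathcal Z$ be nonempty, and let $z_0\in\mathcal Z\setminus G$. Assume $v_z>0$ and $u_z=0$ on $G$. Suppose the set $R$ of maximizers of $Qv$ is partitioned into nonempty sets $R_z$, $z\in G$, with*
$$
Q_{yz}\ge\epsilon/2\ \text{ for }y\in R_z,\qquad\sum_{y\in R\setminus R_z}Q_{yz}\le\epsilon/8.\tag{6}
$$
*Then $v$ and $u$ have arbitrarily small zero-sum perturbations, supported on $G\cup\{z_0\}$, after which all maximizers of $v_z(Qv)_y+u_z(Qu)_y$ lie in $R_z$, for every $z\in G$.*

*Proof.* We induct on $|G|$. Among the $y\in R$ that maximize $(Qu)_y$, choose $y^*$ to minimize $Q_{yz_0}$. Let $z$ be such that $y^*\in R_z$, and replace $u$ by $u+\alpha(e_z-e_{z_0})$. For small $\alpha>0$, (6) gives $(Qu)_{y^*}>(Qu)_y$ for all $y\in R\setminus R_z$. Since $v_z>0$ and $u_z=\alpha$ is small, all maximizers at $z$ lie in $R$, and hence in $R_z$. This conclusion survives sufficiently small later perturbations.

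If $|G|>1$, we next remove $R_z$ from the tie. For $b\in\mathbb R^G$, define $\Phi_b\colon\mathbb R^G\to\mathbb R^G$ by
$$
\Phi_b(\xi)_i\triangleq\min_{y\in R_i}\frac{b_i-\sum_{j\in G\setminus\{i\}}Q_{yj}\xi_j}{Q_{yi}}.
$$
By (6), this map is $1/4$-Lipschitz in $\ell_1$. Its fixed point $\xi(b)$ is continuous in $b$ and satisfies
$$
\max_{y\in R_i}(Q\xi(b))_y=b_i,\qquad\|\xi(b)-\Phi_b(0)\|_1\le\tfrac13\|\Phi_b(0)\|_1.
$$
Thus $\sum_i\xi(b)_i$ is positive at $b=\mathbf 1$ and negative at $b=-\mathbf 1$. It therefore vanishes at $b=s\mathbf 1-(1-|s|)e_z$ for some $s\in(-1,1)$.

Add a small positive multiple of this $\xi(b)$ to $v$. The maximizers of $Qv$ now lie in $R\setminus R_z$ and meet every other $R_i$. The induction hypothesis applies to $G\setminus\{z\}$. ∎

#### 4) Blocks of dimension two

For $z\in U_0$, let $A_{yz}\triangleq Q_{yz}/\pi_z\in[0,1]$. Order $U_0$ by nonincreasing $w_z$. For $\Lambda\ge0$, let $\tau_y(\Lambda)$ be the weight of the first column at which the cumulative sum of row $y$ exceeds $\Lambda$, or zero if there is none. With $\tau\triangleq\sum_y\tau_y$,
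$$
\int_0^\infty\tau(\Lambda)\,d\Lambda=\sum_{y,z}A_{yz}w_z\le1.\tag{7}
$$

For $\Lambda\ge1$, write $A=H+T$, where $T$ keeps the entries with $y\ne z$ at which the cumulative row sum exceeds $\Lambda$. Then $H_{zz}=1$, every row of $H$ sums to at most $2\Lambda$, and $T_{yz}\ne0$ implies $w_z\le\tau_y(\Lambda)$.

We will cancel the rows of $T$ exactly, as in the method of Beck and Fiala [13]. We then optimize a random linear objective to make many constraints tight, an idea of Eldan and Singh [14].

**Lemma 4.** *There is an absolute constant $c>0$ with the following property. If $\Lambda\ge1$, $\tau(\Lambda)\le c\epsilon^2/\Lambda$, $U\subset U_0$ and $w(U)\ge\epsilon$, then a block on $U$ of dimension at most two settles a subset of $U$ of weight at least $c\epsilon w(U)/\Lambda$.*

*Proof.* Suppose first that some $z\in U$ has $w_z\ge c\epsilon w(U)/\Lambda$. Set $v_z=1$, and distribute $-1$ over $U\setminus\{z\}$ in proportion to $P_Z$. Since $P_Z(U\setminus\{z\})\ge\epsilon/2$, we have $(Qv)_z\ge\pi_z-2\epsilon$. Also $(Qv)_y\le Q_{yz}$ for all $y$, so $z$ is settled. We may therefore assume that there is no such $z$.

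*Selecting columns.* Let $N_z\triangleq\{y:H_{yz}\ge1/2\}$ and $\gamma_z\triangleq\epsilon/(20\pi_z)\le1/20$. Then $z\in N_z$, $|N_z|\le2/\pi_z$, and each $y$ lies in at most $4\Lambda$ of these sets. For each row $y$, fix an order of the columns by nonincreasing $H_{yz}$.

Form $S\subset U$ by including each element independently with probability $p\triangleq\epsilon/(480\Lambda)$. Let $G$ consist of those $z\in S$ for which:

- (a) $\sum_{z'\in S\setminus\{z\}}\sum_{y\in N_z}H_{yz'}\le\gamma_z$.
- (b) $\sum_{z'\in S\setminus\{z\}}\sum_{y\in N_{z'}}Q_{yz}\le\epsilon/8$.
- (c) In every row $y$, the entries $H_{yz'}$ with $z'\in S$ that follow $z$ in the order of that row sum to at most $1/4$.

These conditions do not depend on whether $z\in S$. The sums in (a) and (b) have means at most $4p\Lambda/\pi_z$ and $4p\Lambda$. By Markov's inequality, they fail with probabilities at most $80/480$ and $32/480$.

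The sum in (c) has mean at most $2p\Lambda\le1/8$ and variance at most $2p\Lambda H_{yz}$. By Chebyshev's inequality and $\sum_yH_{yz}\le1/\epsilon$, condition (c) fails with probability at most $128/480$. We can therefore fix $S$ with
$$
W\triangleq w(G)\ge\frac{p\,w(U)}2=\frac{\epsilon w(U)}{960\Lambda}.
$$

*A polytope of features.* Restrict $H$ and $T$ to the columns in $G$. Let $\mathcal V\subset\mathbb R^G$ be spanned by the rows of $T$ and the vector $(1/\pi_z)_{z\in G}$, and put
$$
\mathcal P\triangleq\{h\in\mathcal V^\perp:\|Hh\|_\infty\le1\}.
$$
For $h\in\mathcal P$, row $z$ and (a) give $|h_z|\le1+\gamma_z\|h\|_\infty$. Hence $\|h\|_\infty\le20/19$ and $|h_z|\le1+2\gamma_z$.

Call a row *tight* if $|(Hh)_y|=1$. The sets $N_z$, $z\in G$, are disjoint by (a). A row outside all of them sums to at most $3/4$ by (c), so it is not tight. If $y\in N_z$ and $(Hh)_y=1$, then $H_{yz}h_z\ge1-2\gamma_z$, which implies
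$$
h_z>0,\qquad Q_{yz}\ge\pi_z(1-4\gamma_z)=\pi_z-\epsilon/5.\tag{8}
$$

*Making many rows tight.* For $s\ge0$, let $G_s\triangleq\{z\in G:w_z>s\}$, and let $r_s$ be the dimension of the restriction of $\mathcal V$ to $G_s$. Row $y$ of $T$ vanishes on $G_s$ when $s\ge\tau_y(\Lambda)$. Hence
$$
\int_0^\infty r_s\,ds\le\tau(\Lambda)+\max_{z\in G}w_z\le1920cW,\qquad\int_0^\infty|G_s|\,ds=W.
$$
Fact 3 and the Cauchy–Schwarz inequality give
$$
\mathbb E\max_{\nu\in\mathcal V}\sum_{z\in G}w_z\zeta_z\operatorname{sgn}(\nu_z)\le C_0\int_0^\infty\sqrt{r_s|G_s|}\,ds\le C_0\sqrt{1920c}\,W.
$$
For small $c$, we can fix signs $\zeta$ for which the maximum is at most $W/4$. For every $\nu\in\mathcal V$, the set $\{z:\zeta_z\nu_z\le0\}$ then has weight at least $3W/8$.

Let $h$ maximize $\sum_zw_z\zeta_zh_z$ over $\mathcal P$. By linear programming duality,
$$
(w_z\zeta_z)_{z\in G}=H^{\mathrm T}\lambda+\nu,
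$$
where $\nu\in\mathcal V$, the vector $\lambda$ is supported on tight rows, and $\|\lambda\|_1$ equals the optimum, which is at most $20W/19$.

Let $G'$ consist of the $z\in G$ for which $N_z$ has no tight row. By (a), each tight row sums to at most $1/20$ over $G'$. Therefore
$$
\sum_{z\in G'}|w_z\zeta_z-\nu_z|\le W/19.
$$
Each term with $\zeta_z\nu_z\le0$ is at least $w_z$, so $w(G\setminus G')\ge3W/8-W/19>W/4$. After replacing $h$ by $-h$ if necessary, the set $G^+$ of $z\in G$ with
$$
R_z\triangleq\{y\in N_z:(Hh)_y=1\}\ne\emptyset
$$
has weight at least $W/8$.

*Separating the labels.* Set $v_z\triangleq h_z/\pi_z$ on $G$, and $v_z\triangleq0$ elsewhere. Since $h\perp\mathcal V$, we have $\sum_zv_z=0$ and $Qv=Hh$. The sets $R_z$, $z\in G^+$, partition the maximizers of $Qv$. Condition (6) follows from (b) and the definition of $N_z$. By (8), $v$ is positive on $G^+$, so some $z_0\in G\setminus G^+$ has $v_{z_0}<0$.

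Lemma 3, applied to $G^+$ with $u=0$, yields a two-dimensional block on $U$. It settles $G^+$ by (8). Taking $c\le1/7680$ gives the claimed weight. ∎

#### 5) Choice of $\Lambda$

Whenever $\Lambda\ge1$ satisfies $\tau(\Lambda)\le c\epsilon^2/\Lambda$, Lemmas 1 and 4 give rank
$$
O\big(\epsilon^{-2}+\Lambda\epsilon^{-1}\log(1/\epsilon)\big).
$$
Since $w_z\ge\epsilon/n$ on $U_0$, row $y$ of $A$ sums to at most $nP_Y(y)/\epsilon\le\kappa/\epsilon$. Thus $\tau(\kappa/\epsilon)=0$, which gives rank $O(\kappa\epsilon^{-2}\log(1/\epsilon))$.

Finally, some $\Lambda\in[1,\exp(1/(c\epsilon^2))]$ satisfies $\tau(\Lambda)\le c\epsilon^2/\Lambda$, since otherwise the integral in (7) would exceed one. This gives rank $2^{O(1/\epsilon^2)}$ and proves Theorem 3. ∎
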